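\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\grad}{\operatorname{grad}}

\title{Fast-Sampled Logarithmic Geometric Control with Look-Ahead: Global Stability on Compact Manifolds and an Asymptotically Sharp Noise Margin on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study logarithmic proportional-derivative control of a fully actuated mechanical system on a compact Riemannian manifold, with sampling period $h$ and noisy measurements. Under fast sampling, the controller has a positive global noise margin if and only if no point is joined to the target by two shortest geodesics that leave it in opposite directions. On SO(3) the margin is therefore zero. We repair this without memory by evaluating the logarithm at the configuration predicted a short time $\ell$ ahead, with $\ell/h$ bounded below. For all positive gains, the loop is then globally exponentially stable, up to an error linear in the noise and disturbance, whenever the noise is below any fixed fraction of $k\rho\ell h/2$. Here $k$ is the smallest proportional gain and $\rho$ is the distance from the target to its cut locus. On SO(3) this threshold is asymptotically exact. Additionally, when $\ell$ is proportional to $h$ and the noise is $o(h^2)$, the sampled trajectories converge along subsequences, without chattering, to exact solutions of the discontinuous continuous-time loop. Such solutions therefore exist from every state.
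\end{abstract}

\section{Introduction}

Feedback laws for mechanical systems on a compact configuration manifold are of three kinds: smooth, hybrid, and discontinuous without memory. Smooth laws can attract almost every initial state~\cite{Koditschek,Welde}, but cannot be globally asymptotically stabilizing~\cite{Bhat}. Hybrid laws store a discrete state and update it with hysteresis. They are global and tolerate measurement noise, on SO(3)~\cite{MST,Lee} and on general manifolds~\cite{Casau}.

The simplest law of the third kind is the proportional-derivative (PD) controller that pulls along a shortest geodesic to the target~\cite{Bullo}. It jumps at the cut locus, which on SO(3) is the set of 180 degree errors. Yu and Ding~\cite{Yu} analyzed it by modeling the jumps as a hybrid system. Johnson and Beard~\cite{Johnson} argued that it is globally attractive because the cut locus is not invariant, and proposed it as a simpler substitute for hybrid control. Their analysis is in continuous time with exact measurements.

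The objection to this proposal is noise. In continuous time, no locally bounded memoryless law is globally stabilizing in a way that is robust to small perturbations~\cite{MT}. The standard remedy is sampling. Every asymptotically controllable system admits \emph{some} feedback, built from a nonsmooth control Lyapunov function, whose sampled version is semiglobally and practically stabilizing under noise that is small relative to the sampling period~\cite{Sontag,CLRS}; actuator errors are treated in~\cite{MRS}. These results do not cover the PD law, whose energy is not a strict Lyapunov function, and they do not determine how much noise can be tolerated.

It is also unclear whether the continuous-time loop has solutions on a general manifold, where the cut locus can be very irregular. Convexifying the force gives solutions, but creates equilibria on the cut locus. Without convexification, existence is known for first-order inclusions of gradient type~\cite{BCC}, for second-order inclusions whose force is a subgradient with respect to \emph{velocity}~\cite{Haddad}, and, through transport theory, for almost every initial state~\cite{Bouchut}. We know of no result for every initial state when the force is a discontinuous gradient of this kind in \emph{position}.

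In this paper, we show that sampling alone does not protect the logarithmic controller, and we characterize the manifolds on which it fails (Theorems~\ref{thm:cycle} and~\ref{thm:plain}). A short look-ahead does protect it, on every compact manifold, with a decay rate and overshoot independent of the sampling period (Theorem~\ref{thm:main}). For the attitude controller of~\cite{Johnson} we find the resulting noise margin exactly to leading order (Corollary~\ref{cor:so3}). Finally, we prove that the fast-sampling limit solves the unconvexified equations (Theorem~\ref{thm:limit}), using a second-order chain rule that remains valid on the cut locus.

Several ingredients come from elsewhere. Evaluating a gradient at an extrapolated point is Nesterov's device; see~\cite{Muehlebach} for its mechanical form. Velocity-dependent switching appears, with hysteresis, in~\cite{MST}. The failure of plain sampling reflects the zero at $-1$ of the sampled double integrator~\cite{Astrom}. The averaged velocity in our Lyapunov function plays the role of a Zames--Falb multiplier~\cite{Zames}, and Lemma~\ref{lem:sard} adapts the inductive proof of Sard's theorem~\cite{Milnor}.

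\section{Preliminaries}

Let $M$ be a smooth, compact, connected Riemannian manifold of positive dimension without boundary. Let $d$ be its distance, $D$ its diameter and $\iota$ its injectivity radius. Fix a target $o\in M$. The logarithmic error at $q$ is the set
\begin{equation}
\mathcal{L}(q)=\{\xi\in T_qM \mid \exp_q\xi=o,\ |\xi|=d(q,o)\}.
\end{equation}
It is nonempty, has closed graph, and is a single vector off the cut locus of $o$. We never take its convex hull. Let $\rho>0$ be the distance from $o$ to its cut locus, and let $U(q)=\frac12 d(q,o)^2$. Where $d(q,o)<\rho$, the function $U$ is smooth and $\mathcal{L}=\{-\grad U\}$.

We call $q\neq o$ a \emph{loop point} if $\mathcal{L}(q)$ contains two opposite vectors. Every $M$ that is not simply connected has one, namely the midpoint of a shortest noncontractible loop based at $o$. Indeed, a shorter path to the midpoint would form a shorter noncontractible loop with one of the two halves. There is a loop point at distance exactly $\rho$ on SO(3), on round spheres, and whenever a nearest cut point is not conjugate to $o$~\cite[Ch.~13, Prop.~2.12]{doCarmo}.

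We will use the classical description of $U$ by broken geodesics. Choose a smooth function $\chi\ge d^2$ on $M\times M$ that equals $d^2$ where $d\le\iota/2$, and an integer $L\geq2$ with $D/L<\iota/2$. For $z\in Z=M^{L-1}$, put $z_0=q$, $z_L=o$ and
\[
\Phi(q,z)=\frac L2\sum_{i=0}^{L-1}\chi(z_i,z_{i+1}).
\]
The Cauchy--Schwarz and triangle inequalities give $\Phi\ge U$, with equality exactly when the $z_i$ are equally spaced along a shortest geodesic. Writing $Z(q)$ for the set of minimizers, we get
\begin{equation}
\begin{split}
U(q)&=\min_{z\in Z}\Phi(q,z),\\
\mathcal{L}(q)&=\{-\grad_q\Phi(q,z)\mid z\in Z(q)\},
\end{split}
\label{eq:min}
\end{equation}
where $\Phi$ is smooth on the compact manifold $M\times Z$.

\section{System Dynamics}

Let $\nabla$ be a connection that preserves the metric and has the Riemannian geodesics. The Levi-Civita connection always qualifies. On a Lie group with a bi-invariant metric, so does the connection that makes the right-invariant vector fields parallel.

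We consider a fully actuated system whose covariant acceleration $\nabla_{\dot q}\dot q$ is the sum of an input and a disturbance. In an orthonormal frame $F(t)$ that is parallel along the motion,
\begin{equation}
\dot q=Fv,\qquad \dot v=u+w,\qquad |w(t)|\le\delta,
\label{eq:plant}
\end{equation}
where $w$ is measurable. The size of the state $\mathbf{x}=(q,v)$ is $\|\mathbf{x}\|=d(q,o)+|v|$.

The derivative gain is a number $c>0$. The proportional gain $K$ is a parallel, symmetric, positive definite tensor with smallest eigenvalue $k$, so it is a constant matrix in the frame $F$. The choice $K=kI$ is available on every manifold. We write $\langle a,b\rangle_*=a^\top K^{-1}b$ and $|a|_*^2=\langle a,a\rangle_*$.

\section{Controller Architecture}

The controller runs at times $t_n=nh$, where $ch\le1$. It has a look-ahead time $\ell\ge0$, and $\ell=0$ gives the usual sampled PD law. The predicted configuration is
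\[
y_n=\exp_{q_n}(\ell F_nv_n).
\]
Because of measurement noise, the controller obtains instead a point $\hat y_n$ with
\[
\nu_n:=d(\hat y_n,y_n)\le\nu<\iota .
\]
It selects any $\xi_n\in\mathcal{L}(\hat y_n)$. Transport $\xi_n$ to $y_n$ along the shortest geodesic and then back along the prediction geodesic to $q_n$, and let $-p_n$ be the resulting components. Thus $|p_n|=d(\hat y_n,o)$. The input is
\begin{equation}
u(t)=-Kp_n-cv_n,\qquad t_n\le t<t_{n+1}.
\label{eq:law}
\end{equation}
Errors in the damping term or in the transport are counted in $w$. Nothing is carried from one sample to the next.

A \emph{trajectory} is any motion produced in this way, with any admissible noise, disturbance and choices of $\xi_n$. Trajectories exist for all $t\ge0$. The \emph{noise margin} $\nu^*(h,\ell)$ is the supremum of those $\nu$ for which every trajectory with $w=0$ satisfies
\[
\limsup_{t\to\infty}d(q(t),o)<\rho/2 .
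\]
It is zero if there is no such $\nu$.

\section{Sampled Control Using Logarithmic Error}

Fix $\varepsilon\in(0,1)$ and $\theta>0$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $M,o,\nabla,K,c,\varepsilon,\theta$. We write $\Delta f_n=f_{n+1}-f_n$.

The analysis uses an averaging time $T\ge\max(h,\ell)$, which will be small, and the ratio $\alpha=h/T$. Put $\rho'=(1-\varepsilon/2)\rho$ and $B=2(\|K\|D+2)/c$. We first consider trajectories for which
\begin{equation}
\begin{gathered}
|v_n|\le B,\qquad \delta\le2,\qquad \nu\le k\rho hT/2,\\
\nu_n=0\ \text{ whenever }\ |p_n|\le\rho'.
\end{gathered}
\label{eq:standing}
\end{equation}
The general case will be reduced to this one. Under~\eqref{eq:standing} we have $\nu_n\le\nu|p_n|/\rho'$, so for small $T$,
\begin{equation}
\begin{gathered}
|p_n|/2\le d(y_n,o)\le2|p_n|,\\
e_n:=2\nu_n|p_n|\le(2\nu/\rho')|p_n|^2 .
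\end{gathered}
\label{eq:e}
\end{equation}

Let $w_n$ be the mean of $w$ on $[t_n,t_{n+1}]$, and define
\begin{equation}
\begin{split}
a_n&=\Delta v_n/h=-Kp_n-cv_n+w_n,\\
\bar v_n&=v_n+\tfrac h2a_n,\qquad b_n=\bar v_n+\ell a_n,\\
m_{n+1}&=(1-\alpha)m_n+\alpha b_n,
\end{split}
\label{eq:defs}
\end{equation}
with $|m_0|\le B$. The vector $b_n$ approximates the velocity of the predicted point, and $m_n$ is its running average.

Let $\psi_n(\beta)=\exp_{q_n}(F_n\beta)$ and $U_n=U\circ\psi_n$, and set
\[
f_n=U_n(\ell v_n),\quad g_n=U_n(\ell v_n-Tm_n),\quad G_n=f_n-g_n .
\]
The difference quotient $G_n/T$ will replace the usual cross term $p^\top v$, which is discontinuous. Remainders are measured by
\[
S_n=|v_n|+|m_n|+\delta+T|p_n|,\qquad N_n=S_n(S_n+|p_n|).
\]
Note that $S_n\le C$. Also $T|a_n|$, $|b_n|$, $|m_{n+1}|$ and the speed on $[t_n,t_{n+1}]$ are all $O(S_n)$.

\begin{lemma}
\label{lem:step}
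Under~\eqref{eq:standing}, for all sufficiently small $T$,
\begin{align}
\Delta f_n&\le hp_n^\top b_n+e_n+ChTN_n,\label{eq:df}\\
\Delta G_n&\le hp_n^\top(b_n-m_n)+(1+\alpha)e_n+ChTN_n,\label{eq:dG}\\
|G_n|&\le CT|m_n|\,(|p_n|+T|m_n|).\label{eq:G}
\end{align}
\end{lemma}
\begin{proof}
Within distance $s$ of $y_n$, the function $U$ has Lipschitz constant at most $2|p_n|+s$. This gives~\eqref{eq:G}.

Next we compare consecutive charts. In the chart $\psi_n$, the motion starts at $0$ with frame $I$ and travels a length $O(hS_n)$. Its frame therefore stays within $O(hS_n)$ of $I$, and it ends at $h\bar v_n+O(h^2S_n)$. In this chart the smooth map
\[
(x,F,\beta)\mapsto\exp_x(F\beta)-x-\beta
\]
vanishes when $\beta=0$ and when $(x,F)=(0,I)$, so it is $O(|\beta|(|x|+|F-I|))$. For $\beta=O(TS_n)$, the points $\psi_{n+1}(\beta)$ and $\psi_n(\beta+h\bar v_n)$ are thus $O(hTS_n)$ apart. Both are within $O(TS_n)$ of $y_n$, so the values of $U$ at them differ by $O(hTN_n)$. Using~\eqref{eq:defs}, we obtain
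\begin{equation}
\begin{split}
f_{n+1}&=U_n(\ell v_n+hb_n)+O(hTN_n),\\
g_{n+1}&=U_n(\ell v_n-(1-\alpha)Tm_n)+O(hTN_n).
\end{split}
\label{eq:shift}
\end{equation}

Let $z\in Z(\hat y_n)$ correspond to $\xi_n$ in~\eqref{eq:min}. Taylor's theorem and the inequality $d(y_n,o)\ge|p_n|-\nu_n$ give
\[
\Phi(y_n,z)\le U(\hat y_n)+|p_n|\nu_n+C\nu_n^2\le f_n+e_n+C\nu_n^2 .
\]
The gradient of $\Phi(\psi_n(\cdot),z)$ at $\ell v_n$ is $p_n+O(\ell|v_n|+\nu_n)$. Since $U\le\Phi(\cdot,z)$, for small $\beta$ we get
\begin{equation}
\begin{split}
U_n(\ell v_n+\beta)\le{}&f_n+p_n^\top\beta+e_n\\
&+C\left(|\beta|^2+\ell|v_n||\beta|+\nu_n^2\right).
\end{split}
\label{eq:super}
\end{equation}
Here $\nu_n\le ChS_n$. Taking $\beta=hb_n$ and using~\eqref{eq:shift} proves~\eqref{eq:df}. Taking $\beta=-Tm_n$ gives
\[
G_n\ge Tp_n^\top m_n-e_n-CT^2S_n^2 .
\]

By~\eqref{eq:min}, $U_n(\beta)-C|\beta|^2$ is a minimum of concave functions on a fixed ball, and so is concave there. The second line of~\eqref{eq:shift} then gives
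\[
g_{n+1}\ge\alpha f_n+(1-\alpha)g_n-ChTN_n .
\]
Hence
\[
\Delta g_n\ge\alpha G_n-ChTN_n\ge hp_n^\top m_n-\alpha e_n-ChTN_n .
\]
Subtracting this from~\eqref{eq:df} proves~\eqref{eq:dG}.
\end{proof}

\begin{theorem}
\label{thm:main}
For all gains $K,c$ and all $\varepsilon\in(0,1)$, $\theta>0$, there are $\ell_0,\lambda,C>0$ with the following property. If
\begin{equation}
\theta h\le\ell\le\ell_0,\qquad \nu\le(1-\varepsilon)\frac{k\rho\,\ell h}{2},
\label{eq:hyp}
\end{equation}
then, for every $\delta\ge0$, every trajectory of~\eqref{eq:plant},~\eqref{eq:law} satisfies
\begin{equation}
\|\mathbf{x}(t)\|\le Ce^{-\lambda t}\|\mathbf{x}(0)\|+C(\nu+\delta),\qquad t\ge0 .
\label{eq:iss}
\end{equation}
\end{theorem}
\begin{proof}
Take $T=A\ell$ with $A=8(1+1/\theta)^2/\varepsilon$. Then $T$ is small when $\ell_0$ is small, and
\begin{equation}
\alpha\le\frac\varepsilon8,\qquad \frac\alpha2\left(\ell-\frac h2\right)^2\le\frac\varepsilon8\,\ell h .
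\label{eq:A}
\end{equation}

\emph{Reduction to~\eqref{eq:standing}.} From~\eqref{eq:defs},
\begin{equation}
|v_{n+1}|\le(1-ch)|v_n|+h(\|K\|D+\delta).
\label{eq:speed}
\end{equation}
If $\delta>1$, this and $d(q,o)\le D$ already imply~\eqref{eq:iss}. So let $\delta\le1$.

Whenever $d(\hat y_n,o)\le\rho'$, replace $\hat y_n$ by $y_n$. Since $U$ is smooth on a slightly larger ball, $p_n$ changes by $O(\nu)$, and we absorb the change into $w$. The motion is unchanged, and $\delta$ becomes $\delta+C\nu\le2$. We use this new value of $\delta$ below.

By~\eqref{eq:speed}, the condition $|v_n|\le B$ persists once it holds. Until then, $|v_{n+1}|\le(1-ch/2)|v_n|$ and $\|\mathbf{x}(t)\|\le C|v_n|$ on $[t_n,t_{n+1}]$, so $\|\mathbf{x}\|$ decays exponentially. We may therefore assume~\eqref{eq:standing} from time zero. Set $m_0=v_0$.

\emph{The cross term.} Let $r_n=v_n-m_n$ and $r_n'=r_n+ha_n$. We omit the index $n$ where possible. By~\eqref{eq:defs},
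\begin{align*}
b-m&=r'+(\ell-\tfrac h2)a,\\
r_{n+1}&=(1-\alpha)r'-\alpha(\ell-\tfrac h2)a .
\end{align*}
The second identity and convexity give
\begin{equation}
|r_{n+1}|_*^2\le(1-\alpha)|r'|_*^2+\alpha(\ell-\tfrac h2)^2|a|_*^2 .
\label{eq:r}
\end{equation}
Since $Kp=-a+O(S)$, the first identity gives
\begin{equation}
\begin{split}
hp^\top(b-m)\le{}&\tfrac12|r|_*^2-\tfrac12|r'|_*^2-\ell h|a|_*^2\\
&+ChS(|r'|+T|a|).
\end{split}
\label{eq:pb}
\end{equation}
The last term is at most $\frac\alpha4|r'|_*^2+ChTN$, because $h^2/\alpha=hT$ and $S|a|\le CN$. Combining~\eqref{eq:dG}, \eqref{eq:A}, \eqref{eq:r} and~\eqref{eq:pb},
\begin{equation*}
\begin{split}
\Delta\left(G+\tfrac12|r|_*^2\right)\le{}&-(1-\tfrac\varepsilon8)\ell h|a|_*^2+(1+\tfrac\varepsilon8)e_n\\
&-\tfrac\alpha4|r'|_*^2+ChTN .
\end{split}
\end{equation*}
Now $|a|_*^2\ge k|p|^2-CN$, while~\eqref{eq:e} and~\eqref{eq:hyp} give
\[
e_n\le(1-\tfrac\varepsilon2)k\ell h|p|^2 .
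\]
The first two terms on the right therefore sum to at most $-\frac\varepsilon4k\ell h|p|^2+ChTN$.

Define $Q=|r|_*^2/(2T)$ and $X=G/T+Q$. Since $r=r'-ha$, we have $Q\le|r'|_*^2/T+CN$. For $T\le1/4$ it follows that
\begin{equation}
\Delta X\le-\gamma h\left(|p|^2+Q\right)+ChN,
\label{eq:X}
\end{equation}
where $\gamma=\min\{1,\varepsilon k/(4A)\}$ is independent of $h$ and $\ell$.

\emph{The Lyapunov function.} Let $E=f+\frac12|v|_*^2$. We have
\[
\tfrac12\Delta|v|_*^2=-hp^\top\bar v-h\langle cv-w_n,\bar v\rangle_* .
\]
Adding~\eqref{eq:df} cancels $hp^\top\bar v$. Since $e_n\le ChT|p|^2$,
\[
\Delta E\le-\tfrac{c}{2}h|v|_*^2+Ch\delta^2+ChT(|p|^2+S^2).
\]
Convexity in the recursion for $m$ gives
\[
T\Delta|m|^2\le-h|m|^2+Ch\left(|v|^2+\delta^2+T^2|p|^2\right).
\]
For small $T$, Young's inequality turns~\eqref{eq:X} into
\[
\Delta X\le-\tfrac\gamma2h(|p|^2+Q)+Ch\left(|v|^2+|m|^2+\delta^2\right).
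\]
Consider
\[
\mathcal{V}=X+A_1T|m|^2+A_2E .
\]
Choose $A_1$ large enough to absorb the positive $|m|^2$ term in $\Delta X$. Then choose $A_2$ large enough to absorb the positive $|v|^2$ terms in $\Delta X$ and $A_1T\Delta|m|^2$. Finally, take $T$ small. For some $\gamma'>0$ we obtain
\[
\Delta\mathcal{V}\le-\gamma'h\left(|p|^2+|v|^2+Q\right)+Ch\delta^2 .
\]

By~\eqref{eq:e}, \eqref{eq:G} and $|m|\le|v|+C\sqrt{TQ}$, sufficiently large $A_1,A_2$ also make $\mathcal{V}$ comparable, above and below, to $|p|^2+|v|^2+Q$. Hence $\mathcal{V}_n\le e^{-2\lambda t_n}\mathcal{V}_0+C\delta^2$ for some $\lambda>0$.

Now $Q_0=0$, the quantity $|p_n|+|v_n|$ is comparable to $\|\mathbf{x}(t_n)\|$, and $\|\mathbf{x}(t)\|\le C(\|\mathbf{x}(t_n)\|+\delta)$ between samples. This proves~\eqref{eq:iss}.
\end{proof}

Note that the disturbance need not shrink with $h$. Any fixed fraction of a sample is enough look-ahead, and gives a margin of order at least $h^2$. A fixed $\ell$ gives a margin of order at least $h$.

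\section{Noise Margin}

\subsection{Period-Two Orbits}

At a loop point, noise can make the controller alternate between the two geodesics forever.

\begin{theorem}
\label{thm:cycle}
Let $\pm\xi\in\mathcal{L}(q^*)$ with $\xi\ne0$. Suppose that $\ell=0$ or that $\xi$ is an eigenvector of $K$. If
\[
\nu>\frac{\ell h\,|K\xi|}{2-ch},
\]
then there is a trajectory with $w=0$ and period $2h$ such that $q(t_n)=q^*$ for all $n$. None of its points $\hat y_n$ lies on the cut locus.
\end{theorem}
\begin{proof}
For small $s>0$, put $a=2(1-s)K\xi/(2-ch)$. For $0\le t\le h$ define
\begin{align*}
q(t_n+t)&=\exp_{q^*}\!\left(-(-1)^n\tfrac12t(h-t)a\right),\\
\hat y_n&=\exp_{q^*}\!\left((-1)^ns\xi\right).
\end{align*}
The velocity is continuous, with $v_n=-(-1)^nha/2$, and the acceleration is $(-1)^na$. The motion retraces a geodesic, so the frame is the same at every sample. For small $s$,
\[
d(\hat y_n,y_n)\le\ell h|a|/2+s|\xi|\le\nu .
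\]

The point $\hat y_n$ is interior to a shortest geodesic from $q^*$ to $o$, so it is not a cut point. By hypothesis, $y_n$, $q^*$ and $\hat y_n$ lie on one short geodesic, and therefore $p_n=-(-1)^n(1-s)\xi$. The law~\eqref{eq:law} gives
\[
u=(-1)^n\left[(1-s)K\xi+cha/2\right]=(-1)^na,
\]
as required.
\end{proof}

No rule for breaking ties can remove this orbit, because the controller never sees a tie. If $K=kI$ and there is a loop point at distance $\rho$, then Theorems~\ref{thm:main} and~\ref{thm:cycle} together give
\begin{equation}
\nu^*(h,\ell)=(1+o(1))\,\frac{k\rho\,\ell h}{2}
\label{eq:margin}
\end{equation}
as $\ell\to0$ with $\ell\ge\theta h$.

\subsection{Sampling Without Look-Ahead}

Loop points are the only obstruction for the usual controller.

\begin{theorem}
\label{thm:plain}
Let $\ell=0$. If there is a loop point, then $\nu^*(h,0)=0$ for every $h\le1/c$. If there is none, then there are $h_0,\kappa,\lambda,C>0$ such that~\eqref{eq:iss} holds whenever $h\le h_0$ and $\nu\le\kappa h^2$.
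\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:cycle}. For the second, take $\varepsilon=1/2$, $T=h$ and $\kappa\le k\rho/2$, and reduce to~\eqref{eq:standing} as before. For $n\ge1$ we have $m_n=\bar v_{n-1}$, so
\[
r_n=\tfrac h2a_{n-1},\qquad b_n-m_n=\tfrac h2(a_n+a_{n-1}).
\]
Also $v_{n-1}=2m_n-v_n=O(S_n)$. The preceding step therefore has length $O(hS_n)$, and~\eqref{eq:e} shows that $p_{n-1}$ and $a_{n-1}$ are $O(|p_n|+S_n)$.

This time let
\[
Q_n=|r_n|_*^2/h=\tfrac h4|a_{n-1}|_*^2,
\]
and again let $X=G/T+Q$. Note that $Q_n\le CN_n$. We use~\eqref{eq:dG}, the relation $Kp_n=-a_n+O(S_n)$, and the identity
\[
2\langle a,a+a'\rangle_*=|a+a'|_*^2+|a|_*^2-|a'|_*^2 .
\]
They give
\begin{align*}
\Delta X_n&\le-\tfrac h4|a_n+a_{n-1}|_*^2+2e_n/h+ChN_n\\
&\le-\tfrac{kh}4|p_n+p_{n-1}|^2+\tfrac{4\kappa h}{\rho'}|p_n|^2+ChN_n .
\end{align*}

We claim that, for some $\gamma_1>0$ and all small $h$,
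\[
|p_n+p_{n-1}|^2\ge\gamma_1|p_n|^2-CN_n .
\]
If $|p_n|\le\rho'/2$, both samples are free of noise and lie where $U$ is smooth. Then $p_n-p_{n-1}=O(hS_n)$, and the claim follows. If $|p_n|>\rho'/2$, then $|p_n+p_{n-1}|$ is bounded below by a positive constant for small $h$. Otherwise, compactness and the closed graph of $\mathcal{L}$ would produce a loop point as $h\to0$. Since $|p_n|\le D$, the claim holds in this case too.

For small $\kappa$ we have thus proved~\eqref{eq:X} for $n\ge1$, with a new $\gamma>0$. The last part of the proof of Theorem~\ref{thm:main} now applies from $n=1$, where $Q_1\le C(\|\mathbf{x}(0)\|+\delta)^2$.
\end{proof}

\subsection{Attitude Tracking on SO(3)}

We use the notation of~\cite{Johnson}. The attitude error $\mathbf{R}_d^b$ and the rate error $\tilde{\boldsymbol\omega}$ obey
\[
\dot{\mathbf{R}}_d^b=\tilde{\boldsymbol\omega}^\wedge\mathbf{R}_d^b,\qquad
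\mathbf{J}\dot{\tilde{\boldsymbol\omega}}=\boldsymbol\tau_{\rm ff}-\boldsymbol\tau^b,
\]
where $\mathbf{J}$ is the inertia, $\boldsymbol\tau^b$ is the torque, and $\boldsymbol\tau_{\rm ff}$ collects the gyroscopic and reference acceleration terms. Consider
\begin{equation}
\boldsymbol\tau^b=\boldsymbol\tau_{\rm ff}
+k_r\,\mathrm{Log}\!\left(\mathrm{Exp}(\ell\tilde{\boldsymbol\omega})\mathbf{R}_d^b\right)
+k_\omega\mathbf{J}\tilde{\boldsymbol\omega},
\label{eq:torque}
\end{equation}
with the last two terms sampled and held. Any error in the feedforward term is counted in $w$. For $\ell=0$ this is the sampled form of the law for which~\cite{Johnson} states global attractivity.

\begin{corollary}
\label{cor:so3}
For all $k_r,k_\omega>0$, the law~\eqref{eq:torque} has $\nu^*(h,0)=0$ for every $h\le1/k_\omega$. As $\ell\to0$ with $\ell\ge\theta h$,
\[
\nu^*(h,\ell)=(1+o(1))\,\frac{\pi k_r\,\ell h}{2\lambda_{\max}(\mathbf{J})}.
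\]
For small $\ell$, the bound~\eqref{eq:iss} holds below any fixed fraction of this margin.
\end{corollary}
\begin{proof}
Use the rotation angle as the distance and make the right-invariant fields parallel. Then $\rho=\pi$, $v=\tilde{\boldsymbol\omega}$, $K=k_r\mathbf{J}^{-1}$ and $c=k_\omega$. Apply Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:cycle} at the half turn about the axis of largest inertia.
\end{proof}

Errors of size $\nu_R$ in $\mathbf{R}_d^b$ and $\nu_\omega$ in $\tilde{\boldsymbol\omega}$ are covered by $\nu=\nu_R+\ell\nu_\omega$ and $\delta=k_\omega\nu_\omega$. The simulations in~\cite{Johnson} use $k_r=10$, $\lambda_{\max}(\mathbf{J})=0.12$ and $h=0.01$. With one sample of look-ahead, the leading term of the margin is about $0.75$ degrees. This figure only indicates the scale, since we have not computed $\ell_0$.

\section{The Fast-Sampling Limit}

For $\ell=0$, the orbits of Theorem~\ref{thm:cycle} converge as $h\to0$ to rest at $q^*$, although no admissible force vanishes there. We show that look-ahead excludes such averaging of forces along every motion. The first step is to differentiate an equation whose solutions need not depend differentiably on time.

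\begin{lemma}
\label{lem:sard}
Let $\Psi(\zeta,z)$ be a smooth vector-valued map on an open subset of $\mathbb{R}^i\times\mathbb{R}^j$, and let the curve $\zeta(t)$ be differentiable almost everywhere. For almost every $t$, and every $z$ with $\Psi(\zeta(t),z)=0$, there is $\dot z\in\mathbb{R}^j$ such that
\[
\Psi_\zeta\,\dot\zeta(t)+\Psi_z\,\dot z=0 .
\]
\end{lemma}
\begin{proof}
Outside a set of arbitrarily small measure, $\zeta$ and $\dot\zeta$ agree with a $C^1$ curve and its derivative~\cite[3.1.16]{Federer}. So assume that $\zeta$ is $C^1$. Call $(t,z)$ bad if $\Psi=0$ there and no $\dot z$ exists. We show by induction on $j$ that the times of bad points form a null set. It suffices to do so locally on each of countably many classes of bad points.

First consider bad points at which all $z$-derivatives of $\Psi$, of every order, vanish. For $j=0$ these are all the bad points. At such a point some component $\Psi^1$ has $\partial_t\Psi^1(\zeta(t),z)\ne0$, and this derivative is bounded away from zero on a small box. For two points $(t,z)$ and $(t',z')$ of this class in the box,
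\[
|t-t'|\le C|\Psi^1(\zeta(t),z')|\le C|z-z'|^{j+1},
\]
with $C$ depending on $\Psi$ and the box. Divide the $z$-box into $O(s^{-j})$ cubes of side $s$. The corresponding times are covered by intervals of total length $O(s)$, so they form a null set.

At any other bad point, take a nonzero $z$-derivative of least order. It has the form $\partial_{z_l}H$, where $H$ vanishes at the point and is a component of $\Psi$ or a $z$-derivative of one. There are countably many pairs $(H,l)$. Near such a point, the set $H=0$ is a graph $z=\sigma(\zeta,z')$ with $z'\in\mathbb{R}^{j-1}$. Apply the induction hypothesis to $\Psi(\zeta,\sigma(\zeta,z'))$. If $\dot z'$ works for this map, then $\dot z=\sigma_\zeta\dot\zeta+\sigma_{z'}\dot z'$ works for $\Psi$.
\end{proof}

Now work in a chart of $M$. Let $q(t)$ have Lipschitz derivative, and put $f(t)=U(q(t))$. By~\eqref{eq:min}, $f$ is locally the sum of a concave function and a quadratic. Its right derivative $\dot f$ therefore has a derivative $\ddot f$ almost everywhere. Its distributional second derivative is $\ddot f\,dt-\mu$, where $\mu\ge0$ is a singular measure.

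\begin{lemma}
\label{lem:chain}
For almost every $t$ and \emph{every} $z\in Z(q(t))$, there is $\dot z$ such that, in local coordinates on $Z$,
\begin{equation}
\ddot f=\Phi_q\,\ddot q+D^2\Phi\left[(\dot q,\dot z),(\dot q,\dot z)\right].
\label{eq:chain}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $f$ is differentiable at $t$ and $z\in Z(q(t))$. Then $\Phi_z=0$. Also $\Phi_q\dot q=\dot f$, because $\Phi(q(\cdot),z)-f$ has a minimum at $t$. In each of finitely many charts of $Z$, apply Lemma~\ref{lem:sard} to
\[
\zeta=(q,\dot q,\dot f),\qquad \Psi=(\Phi_q\dot q-\dot f,\ \Phi_z).
\]
We obtain $\dot z$ with
\begin{align*}
\ddot f&=\Phi_q\ddot q+\Phi_{qq}[\dot q,\dot q]+\Phi_{qz}[\dot q,\dot z],\\
0&=\Phi_{qz}[\dot q,\,\cdot\,]+\Phi_{zz}[\dot z,\,\cdot\,].
\end{align*}
Evaluate the second equation on $\dot z$ and add it to the first.
\end{proof}

\begin{theorem}
\label{thm:limit}
Fix $\theta>0$ and an initial state. Consider a sequence of trajectories from this state with $h\to0$, $\ell=\theta h$, $\nu=o(h^2)$ and $w=0$. Along a subsequence, on every bounded time interval, the trajectories converge in $C^1$ and the inputs converge strongly in $L^2$. The limit has Lipschitz velocity and satisfies
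\begin{equation}
\nabla_{\dot q}\dot q\in K\mathcal{L}(q)-c\,\dot q\quad\text{for almost every }t\ge0 .
\label{eq:incl}
\end{equation}
In particular,~\eqref{eq:incl} has a solution from every initial state.
\end{theorem}
\begin{proof}
By~\eqref{eq:speed}, velocities and accelerations are uniformly bounded. Constants in this proof may depend on that bound. The Arzel\`a--Ascoli theorem gives a subsequence that converges locally in $C^1$ to a curve $q$ with Lipschitz velocity. It suffices to work on a bounded open interval on which $q$ stays in a compact part of one chart.

Let $\Gamma$ denote the Christoffel symbols. Let $P$ be the matrix of $K$ times the inverse metric, evaluated along $q$; it is symmetric and positive definite. Let $z_n\in Z(\hat y_n)$ correspond to $\xi_n$. On $[t_n,t_{n+1})$ define
\begin{align*}
\pi_h&=\Phi_q(\hat y_n,z_n)^\top,\\
Y_h&=(\hat y_{n+1}-2\hat y_n+\hat y_{n-1})/h^2,\\
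W_h&=\left(U(\hat y_{n+1})-2U(\hat y_n)+U(\hat y_{n-1})\right)/h^2 .
\end{align*}
The coordinate acceleration of the sampled motion is $-\Gamma[\dot q,\dot q]-c\dot q-P\pi_h+o(1)$, uniformly. Hence $\pi_h$ converges weak-$*$ in $L^\infty$ to the function $\bar\pi$ defined by
\begin{equation}
\ddot q=-\Gamma[\dot q,\dot q]-c\dot q-P\bar\pi .
\label{eq:weak}
\end{equation}
We must show that $\eta_h=\pi_h-\bar\pi$ tends to zero strongly. To do so, we estimate $\pi_h^\top(\ddot q-Y_h)$ from both sides.

\emph{Lower bound.} Along a sampled motion,
\[
\hat y_n=q_n+\ell\dot q_n-\tfrac12\ell^2\Gamma[\dot q_n,\dot q_n]+o(h^2),
\]
and the coordinate acceleration varies by $O(h)$ within each sampling interval. Taking second differences and using~\eqref{eq:weak}, we get
\[
\ddot q-Y_h=P\left[(\tfrac12+\theta)\eta_h+(\tfrac12-\theta)\eta_h^-\right]+o(1),
\]
where $\eta_h^-(t)=\pi_h(t-h)-\bar\pi(t)$.

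Let $\varphi\ge0$ be a smooth test function with compact support. Both $\eta_h$ and $\eta_h^-$ tend weakly to zero. By continuity of translation, their $L^2$ norms with weight $\varphi P$ differ by $o(1)$. The Cauchy--Schwarz inequality now gives
\begin{equation}
\begin{split}
\int\varphi\,\pi_h^\top&(\ddot q-Y_h)\,dt\\
&\ge\min(1,2\theta)\int\varphi\,\eta_h^\top P\eta_h\,dt+o(1).
\end{split}
\label{eq:lower}
\end{equation}

\emph{Upper bound.} Let $f=U\circ q$. We claim that for almost every $t$,
\begin{equation}
\limsup_{h\to0}\left[W_h+\pi_h^\top(\ddot q-Y_h)\right]\le\ddot f .
\label{eq:point}
\end{equation}
Fix a time at which Lemma~\ref{lem:chain} holds, and let $n=\lfloor t/h\rfloor$. Pass to a subsequence that attains the upper limit and along which $z_n\to z\in Z(q(t))$. Take $\dot z$ from~\eqref{eq:chain}. By~\eqref{eq:min},
\[
U(\hat y_{n\pm1})\le\Phi(\hat y_{n\pm1},z_n\pm h\dot z).
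\]
Expand at $(\hat y_n,z_n)$, where $\Phi_z=0$. Since $(\hat y_{n\pm1}-\hat y_n)/h\to\pm\dot q$, we get
\[
W_h\le\pi_h^\top Y_h+D^2\Phi(q,z)\left[(\dot q,\dot z),(\dot q,\dot z)\right]+o(1).
\]
Together with~\eqref{eq:chain}, this proves~\eqref{eq:point}. The same expansion with $\dot z=0$ shows that the bracket in~\eqref{eq:point} is uniformly bounded above.

The functions $\pi_h^\top(\ddot q-Y_h)$ are uniformly bounded. Let $\Lambda$ be any of their weak-$*$ limit points. Summation by parts gives
\[
\int\varphi W_h\,dt\to\int\ddot\varphi f\,dt=\int\varphi\ddot f\,dt-\int\varphi\,d\mu .
\]
Fatou's lemma applied to~\eqref{eq:point} then gives $\int\varphi\Lambda\,dt\le\int\varphi\,d\mu$ for all $\varphi\ge0$. Since $\mu$ is singular, $\Lambda\le0$ almost everywhere.

By~\eqref{eq:lower} and boundedness, $\eta_h\to0$ in $L^2$, so the inputs converge strongly. Along a further subsequence, $\pi_h\to\bar\pi$ almost everywhere. Since $\mathcal{L}$ has closed graph,~\eqref{eq:weak} implies~\eqref{eq:incl}.
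\end{proof}

No assumption on the structure of the cut locus was needed, and conjugate points are allowed. The solutions obtained in this way inherit~\eqref{eq:iss} with $\nu=\delta=0$. They need not be unique.

\section{Conclusion}

We have determined when a fast-sampled logarithmic PD controller on a compact manifold withstands measurement noise without hybrid switching. The usual implementation does so exactly when there is no loop point, and therefore fails on SO(3). A short look-ahead restores global exponential stability on every compact manifold for noise below an explicit threshold, which is asymptotically exact on SO(3). Unlike the margin provided by hysteresis, this threshold shrinks with the sampling period. Additionally, look-ahead removes chattering in the fast-sampling limit, which proves that the discontinuous equations have solutions from every state. The results concern fully actuated systems without input saturation, so for a quadrotor they apply to the attitude loop only.

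\end{document}
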